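\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Op}{\mathrm O_{\mathbb P}}
\newcommand{\op}{\mathrm o_{\mathbb P}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\SN}{Q_m^{\mathrm{SN}}}
\newcommand{\dto}{\xrightarrow{\mathrm d}}

\title{Distribution of residual autocorrelations for weak seasonal ARMA models with stationary, unit or explosive autoregressive roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The self-normalized portmanteau test for multiplicative seasonal ARMA (SARMA) models with uncorrelated but dependent errors has been justified at a fixed stationary parameter. We remove the stationarity assumption. With the statistic and its critical values unchanged, the test has the correct asymptotic level uniformly over compact sets of identified, invertible models, when the number of lags is a multiple of the period. The autoregressive roots may lie inside, on or outside the unit circle, have any multiplicities, and approach the circle at any rates. The limiting covariance matrix of the autocorrelations may be singular. Other numbers of lags are covered outside an explicit set of parameters, and an example shows that this set cannot be ignored. No local power is lost by estimating the non-stationary roots.
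\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62M10, 62F03, 62F05.

\noindent\textbf{Keywords:} portmanteau test, self-normalization, seasonal unit roots, explosive roots, uniform asymptotics, weak SARMA models.

\section{Introduction}

A series $(X_t)$ follows a multiplicative seasonal ARMA model of orders $(p,q)(P,Q)_s$, with period $s\ge2$, when
\begin{equation}\label{model}
a_\theta(L)A_\theta(L)X_t=b_\theta(L)B_\theta(L)\epsilon_t,\qquad t\ge1.
\end{equation}
Here $L$ is the lag operator,
\[
a_\theta(z)=1-\sum_{i=1}^pa_iz^i,\quad b_\theta(z)=1-\sum_{i=1}^qb_iz^i,\quad
A_\theta(z)=1-\sum_{j=1}^PA_jz^{sj},\quad B_\theta(z)=1-\sum_{j=1}^QB_jz^{sj},
\]
and $\theta$ collects the $k_0=p+q+P+Q$ coefficients. We put $\phi_\theta=a_\theta A_\theta$ and $\psi_\theta=b_\theta B_\theta$. The model is \emph{strong} if the errors are independent and identically distributed (iid), and \emph{weak} if they are only required to satisfy
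\begin{itemize}
\item[\textbf{(A0):}] The $\epsilon_t$, $t\in\mathbb Z$, are centred and uncorrelated, with common variance $\sigma^2>0$.
\end{itemize}
A model fitted to $n$ observations is usually checked through its first $m$ residual autocorrelations $\hat\rho(i)$, by means of the statistics of \cite{bp,lb},
\begin{equation}\label{bp}
Q_m^{\mathrm{BP}}=n\sum_{i=1}^m\hat\rho^2(i),\qquad Q_m^{\mathrm{LB}}=n(n+2)\sum_{i=1}^m\frac{\hat\rho^2(i)}{n-i}.
\end{equation}
Strong SARMA models are treated in \cite{mcleod}. For weak ARMA models, the limit of \eqref{bp} is a weighted sum of chi-squared variables with unknown weights \cite{frz}. Boubacar Ma\"{\i}nassara and Saussereau \cite{bms} eliminated the weights by the self-normalization of Lobato \cite{lobato}. Boubacar Ma\"{\i}nassara and Ilmi Amir \cite{bmia} carried both results over to weak SARMA models. Their Theorem 4, which is our starting point, states that the self-normalized statistic $\SN$ converges to a tabulated variable $\cU_m$. Other tests for weak models are given in \cite{shao,wangsun}.

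All these results concern one fixed stationary parameter. This is a serious restriction for seasonal data, where $\phi_\theta(z)$ is often close to $(1-z)(1-z^s)$, a polynomial with a double zero at $1$ and $s-1$ further zeros on the unit circle. The proof in \cite{bmia} also needs the residual autocorrelations to have a nonsingular limiting covariance matrix. This already fails when an AR(1) model is fitted to a white noise.

Some pointwise results are available without stationarity. Shin and Lee \cite{shinlee} showed that the residual autocorrelations of an autoregression behave as if its unit roots were known; see \cite{chong} for ARMA models. Building on \cite{laiwei}, Nielsen \cite{nielsen} justified lag-order tests in autoregressions with general fixed roots and martingale difference errors. Ra\"{\i}ssi \cite{raissi} allowed uncorrelated errors in error correction models. Near the unit circle, however, pointwise limits do not control the level of a test \cite{mikusheva}. The uniform theory of \cite{mikusheva,holberg} deals with autoregressive coefficients, and it excludes seasonal unit roots and integration of order two.

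In this paper we prove that
\[
\sup_{\theta\in K}\ \sup_{x}\ \bigl|\Pb_\theta(\SN\le x)-\Pb(\cU_m\le x)\bigr|\longrightarrow0
\]
for compact sets $K$ of identified parameters, with no restriction on the moduli, arguments or multiplicities of the autoregressive roots (Theorem \ref{main}). The covariance matrix of the autocorrelations may be singular. The only condition on $m$ is arithmetic, and it always holds for $m=s,2s,\dots$ and for non-seasonal models. On the stationary region our hypotheses are implied by those used in \cite{bmia}. Outside it we add a variance bound, which every martingale difference noise satisfies, and a condition that explosive roots leave a trace in the data. To our knowledge, uniform validity of a portmanteau test over all root configurations has not been published even for strong autoregressions.

Section \ref{sec:est} gives the assumptions and a preliminary bound on the residuals. Section \ref{sec:diag} contains the limit distributions of the standard and self-normalized statistics. Section \ref{sec:ex} presents an example and two counterexamples, and Section \ref{sec:conc} concludes. All proofs are in the appendix.

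\section{Estimating weak SARMA models without stationarity}\label{sec:est}

Let $\alpha(j)$ be the strong mixing coefficients of $(\epsilon_t)$. We keep the moment and mixing conditions of \cite{bmia}.
\begin{itemize}
\item[\textbf{(A1):}] The noise is strictly stationary, and $\E|\epsilon_t|^{4+2\nu}<\infty$ and $\sum_j\alpha(j)^{\nu/(2+\nu)}<\infty$ for some $\nu>0$.
\end{itemize}
The law of the noise is fixed. Estimation takes place in a compact set $\Theta\subset\mathbb R^{k_0}$, and the true parameter ranges over a compact set $K\subset\Theta$.
\begin{itemize}
\item[\textbf{(A2):}] For $\theta\in\Theta$, $\psi_\theta$ has no zero in $|z|\le1$. The initial values $X_0,\dots,X_{1-p-sP}$ are bounded in probability, uniformly in $\theta\in K$.
\end{itemize}
The initial values may depend on $\theta$ and on the noise, so the stationary solutions considered in \cite{bmia} are included.

Define $e_t(\theta)$ for $t\ge1$ by $\psi_\theta(L)e_t(\theta)=\phi_\theta(L)X_t$, with all terms of nonpositive index replaced by zero. The quasi-maximum likelihood estimator $\hat\theta$ is a measurable minimizer of $\sum_{t=1}^ne_t^2(\theta)$ over $\Theta$. The residuals are $\hat e_t=e_t(\hat\theta)$, with $\hat e_t=0$ for $t\le0$.

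We call $\theta$ \emph{stationary} if $\phi_\theta$ has no zero in $|z|\le1$. The next two assumptions are void when all points of $K$ are stationary.
\begin{itemize}
\item[\textbf{(A3):}] If $K$ contains a non-stationary point, there is a constant $C$ such that $\E(\sum_{i<j}x_{ij}\epsilon_i\epsilon_j)^2\le C\sum_{i<j}x_{ij}^2$ for all finite real arrays $(x_{ij})$.
\item[\textbf{(A4):}] For every $\zeta_0<1$, the probability $\Pb_\theta(|\sum_{t\ge1}e_t(\theta)\zeta^{t-1}|\le\eta)$ tends to $0$ as $\eta\downarrow0$, uniformly over $\theta\in K$ and over the zeros $\zeta$ of $\phi_\theta$ with $|\zeta|\le\zeta_0$.
\end{itemize}
Given \textbf{(A1)}, Assumption \textbf{(A3)} holds for every martingale difference noise, and so for GARCH errors. Indeed the terms $\epsilon_j\sum_{i<j}x_{ij}\epsilon_i$ are then orthogonal, and the Cauchy--Schwarz and Burkholder inequalities bound their variances. Expanding the square shows that \textbf{(A3)} also holds whenever the fourth cumulants are absolutely summable.

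Assumption \textbf{(A4)} concerns strictly explosive roots only. It prevents the initial values from cancelling the explosive component of $X_t$. It holds if the initial values are functions of $(\epsilon_t)_{t\le0}$ and the conditional law of $\epsilon_1$ given $(\epsilon_t)_{t\ne1}$ has no atom, because the series is then $\epsilon_1$ plus a function of the other errors.

An interior point $\theta$ of $\Theta$ is called \emph{regular} if no other point of $\Theta$ gives the same ratio $\phi_\theta/\psi_\theta$, and if the $k_0$ power series $\partial\log(\phi_\theta/\psi_\theta)/\partial\theta_i$ are linearly independent. At a stationary point this means identifiability and a nonsingular information matrix. The polynomials $a_\theta$ and $A_\theta$ may share a zero.

\begin{prop}\label{est}
Assume \textbf{(A0)}--\textbf{(A4)}, and let the true parameter be $\theta_n\in K$ with $\theta_n\to\theta_0$. Then $\sum_{t=1}^n(\hat e_t-\epsilon_t)^2=\Op(1)$. If $\theta_0$ is regular, then also $\hat\theta-\theta_n=\Op(n^{-1/2})$.
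\end{prop}

\section{Diagnostic checking with arbitrary autoregressive roots}\label{sec:diag}

Fix $m\ge1$. Put $\hat\gamma(i)=n^{-1}\sum_{t=1}^n\hat e_t\hat e_{t-i}$ and $\hat\rho(i)=\hat\gamma(i)/\hat\gamma(0)$, and let $\hat\gamma_m$, $\hat\rho_m$ be the vectors of their values at lags $1,\dots,m$. The null hypothesis is
\begin{itemize}
\item[\textbf{(H0):}] The data follow \eqref{model} for some $\theta\in K$.
\end{itemize}

Let $\theta_0$ be regular. Write $a_{\theta_0}=a^\circ a^\dagger$ and $A_{\theta_0}=A^\circ A^\dagger$, where all factors equal $1$ at the origin and $a^\dagger$, $A^\dagger$ carry the zeros in $|z|\le1$. Put $p^\circ=p-\deg a^\dagger$ and $P^\circ=P-\deg(A^\dagger)/s$. The \emph{reduced model} is the stationary SARMA$(p^\circ,q)(P^\circ,Q)_s$ model with polynomials $a^\circ,b,A^\circ,B$. We denote its parameter by $\tau$, its dimension by $k$, and the value of $\tau$ at $\theta_0$ by $\tau_0$.

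The two factors in each product are coprime. By the inverse function theorem, $\tau$ and the coefficients of $a^\dagger,A^\dagger$ are therefore smooth local coordinates around $\theta_0$. Let
\[
\lambda_\tau=\frac{\partial}{\partial\tau}\log\frac{a^\circ A^\circ}{bB},
\]
and let $\cT_\tau$ be the span of its components $-z^i/a^\circ$, $z^i/b$, $-z^{sj}/A^\circ$, $z^{sj}/B$. By regularity, $\dim\cT_\tau=k$ near $\tau_0$.

For power series with geometrically decreasing coefficients, put $(f,g)=\sum_jf_jg_j$. We write $h^\perp$ for the component of $h$ orthogonal to $\cT_{\tau_0}$. When $f(0)=g(0)=0$, put
\[
\Gamma(f,g)=\sum_{t\in\mathbb Z}\operatorname{Cov}\bigl(\epsilon_0\,f(L)\epsilon_0,\ \epsilon_t\,g(L)\epsilon_t\bigr).
\]

\subsection{Asymptotic distribution of the residual autocorrelations}

\begin{prop}\label{acf}
Assume \textbf{(A0)}--\textbf{(A4)}, and let the true parameter $\theta_n\in K$ tend to a regular point $\theta_0$. Then
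\[
\sqrt n\,\hat\rho_m\dto\mathcal N(0,\Sigma),\qquad \Sigma_{ij}=\sigma^{-4}\,\Gamma\bigl((z^i)^\perp,(z^j)^\perp\bigr).
\]
Both statistics in \eqref{bp} converge in law to $\sum_{i=1}^m\xi_iZ_i^2$, where the $\xi_i$ are the eigenvalues of $\Sigma$ and the $Z_i$ are iid $\mathcal N(0,1)$.
\end{prop}

For a fixed stationary parameter this is Proposition 1 and Theorem 2 of \cite{bmia}. In general the limit is that of the reduced model, whatever the speed at which $\theta_n$ approaches $\theta_0$.

\subsection{Uniform asymptotic distribution of the self-normalized statistic}

Let $\hat R_t\in\mathbb R^m$, $1\le t\le n$, be the residuals of the least squares regression of $(\hat e_{t-1},\dots,\hat e_{t-m})'$ on $\partial e_t(\hat\theta)/\partial\theta$. Define
\[
\hat S_t=\sum_{j=1}^t\hat e_j\hat R_j-\frac tn\sum_{j=1}^n\hat e_j\hat R_j,\qquad
\hat C_m=\frac1{n^2}\sum_{t=1}^n\hat S_t\hat S_t',\qquad
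\SN=n\,\hat\gamma_m'\hat C_m^{-1}\hat\gamma_m,
\]
with $\SN=0$ if $\hat C_m$ is singular. This is the statistic of \cite{bmia}, where $\hat e_t\hat R_t$ is written $\hat\Lambda\hat w_t$. For a standard Brownian motion $\mathbf B$ in $\mathbb R^m$, let
\[
V_m=\int_0^1\{\mathbf B(r)-r\mathbf B(1)\}\{\mathbf B(r)-r\mathbf B(1)\}'dr,\qquad \cU_m=\mathbf B(1)'V_m^{-1}\mathbf B(1).
\]
Quantiles of $\cU_m$ are given in \cite{lobato}.

When $\Sigma$ is singular, $\hat C_m$ has a singular limit and the continuous mapping theorem does not apply. We use instead the invariance of $\SN$ under invertible linear maps of the $\hat R_t$. This lets us replace the lags by the scores of a larger model, as in Newbold's \cite{newbold} comparison of portmanteau and Lagrange multiplier tests. Let $\cP_j=\operatorname{span}(z,\dots,z^j)$, $\cP_j^{(s)}=\operatorname{span}(z^s,\dots,z^{sj})$, $M=\lfloor m/s\rfloor$, and
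\begin{equation}\label{W}
\cW_\tau=\frac{\cP_{m+p^\circ+q}}{a^\circ b}+\frac{\cP^{(s)}_{M+P^\circ+Q}}{A^\circ B}.
\end{equation}
The numbers of vanishing leading coefficients at $\theta$ are
\[
r_1=p+q-\deg(a_\theta b_\theta),\qquad r_2=P+Q-\deg(A_\theta B_\theta)/s.
\]
They are the same for the reduced model. We call $\theta$ \emph{resonant} if $r_2\ge1$ and the interval $(m,m+r_1]$ contains a multiple of $s$. Resonance thus requires that both the seasonal and the non-seasonal part be overfitted.

\begin{prop}\label{alg}
Let $\theta_0$ be regular and $\tau$ close to $\tau_0$.
\begin{itemize}
\item[(i)] We have $\cP_m+\cT_\tau\subset\cW_\tau$ and $\dim\cW_\tau\le m+k$.
\item[(ii)] If no coordinate of $\tau$ vanishes, then $\cW_\tau=\cP_m\oplus\cT_\tau$.
\item[(iii)] We have $\dim\cW_{\tau_0}=m+k$ if and only if $\theta_0$ is not resonant. If $s$ divides $m$, then $\theta_0$ is not resonant.
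\end{itemize}
\end{prop}

Our last assumption excludes degenerate noises.
\begin{itemize}
\item[\textbf{(A5):}] For every $\theta_0\in K$, $\Gamma(h,h)>0$ for all nonzero $h\in\cW_{\tau_0}$.
\end{itemize}
It holds for every martingale difference noise with positive conditional variance, since then $\Gamma(h,h)=\E[\epsilon_t^2\{h(L)\epsilon_t\}^2]$. We can now state the main result.

\begin{theo}\label{main}
Let $K$ be a compact set of regular points, and assume \textbf{(A0)}--\textbf{(A5)}. Suppose that $s$ divides $m$ or, more generally, that no point of $K$ is resonant. Then
\[
\lim_{n\to\infty}\ \sup_{\theta\in K}\ \sup_{x\in\mathbb R}\ \bigl|\Pb_\theta(\SN\le x)-\Pb(\cU_m\le x)\bigr|=0 .
\]
\end{theo}

Theorem 4 of \cite{bmia} corresponds to a single stationary point $K=\{\theta_0\}$. Its proof uses that the long-run covariance matrix of the scores and the lagged products, denoted there by $\Xi$, is positive definite. In that case the sum $\cP_m+\cT_{\tau_0}$ is direct and $\Gamma$ is positive on it. By Proposition \ref{alg}, $\theta_0$ is then not resonant and \textbf{(A5)} holds, so Theorem \ref{main} contains that result. The density assumption of \cite{bmia} is not needed.

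To study power, take a fixed polynomial $c$ with $c(0)=0$. Keep the initial values attached to $\theta_n$, and generate the data by
\begin{equation}\label{local}
\phi_{\theta_n}(L)X_t=\psi_{\theta_n}(L)\{1+n^{-1/2}c(L)\}\epsilon_t .
\end{equation}

\begin{theo}\label{power}
Under the assumptions of Theorem \ref{main}, let \eqref{local} hold with $\theta_n\in K$ and $\theta_n\to\theta_0$. Then
\[
\SN\dto\{\mathbf B(1)+\mu\}'V_m^{-1}\{\mathbf B(1)+\mu\},\qquad
|\mu|^2=\sigma^4\sup_h\frac{(c,h)^2}{\Gamma(h,h)},
\]
where $h$ runs over the nonzero elements of $\cW_{\tau_0}$ orthogonal to $\cT_{\tau_0}$.
\end{theo}

By rotation invariance the limit depends on $\mu$ only through $|\mu|$, and $|\mu|$ involves only the reduced model. The local power is therefore the one we would obtain by knowing the non-stationary factors and filtering them out.

\section{Illustrations}\label{sec:ex}

\subsection{A family containing the airline model}

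For $s\ge3$, consider
\[
(1-aL)(1-AL^s)X_t=(1-bL)(1-BL^s)\epsilon_t .
\]
Here $\log(\phi_\theta/\psi_\theta)=\sum_j(b^j-a^j)z^j/j+\sum_j(B^j-A^j)z^{sj}/j$. If $a\ne b$ and $A\ne B$, the parameter is a smooth function of the coefficients of $z$, $z^2$, $z^s$ and $z^{2s}$. Every such interior point is therefore regular. It is resonant only if $ab=AB=0$ and $s$ divides $m+1$. Theorem \ref{main} thus applies to a whole neighbourhood of the airline model $a=A=1$, on both the stationary and the explosive side. No unit root pretest or differencing is needed.

\subsection{Failure at a resonant point}

Let $(\eta_t)$ be iid $\mathcal N(0,1)$, let $(\varsigma_t)$ be an independent sequence of iid symmetric signs, and put
\begin{equation}\label{noise}
\epsilon_t=\eta_t+\varsigma_t(\eta_{t-1}+\eta_{t-3}).
\end{equation}
This is a $3$-dependent martingale difference sequence with positive conditional variance.

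\begin{prop}\label{res}
Fit a SARMA$(1,0)(1,0)_2$ model to $X_t=\epsilon_t$ given by \eqref{noise}, with $\theta_0=0$ interior to $\Theta$, and take $m=1$. Then $\theta_0$ is regular and \textbf{(A0)}--\textbf{(A5)} hold for $K=\{0\}$, but $Q_1^{\mathrm{SN}}$ converges to a law different from that of $\cU_1$.
\end{prop}

\subsection{Failure of the Ljung--Box weights}

The variant $\tilde Q_m^{\mathrm{SN}}=n\hat\gamma_m'D^{1/2}\hat C_m^{-1}D^{1/2}\hat\gamma_m$, with $D=\operatorname{diag}\{(n+2)/(n-i)\}_{i\le m}$, is also proposed in \cite{bms,bmia}. These weights destroy the invariance that protects $\SN$ when $\Sigma$ is singular.

\begin{prop}\label{LB}
Fit an AR(1) model to iid $\mathcal N(0,1)$ data, with $\theta_0=0$ interior to $\Theta$. For $m\ge4$, $\SN\dto\cU_m$, whereas $\tilde Q_m^{\mathrm{SN}}\to\infty$ in probability.
\end{prop}

\section{Conclusion}\label{sec:conc}

The self-normalized portmanteau test can be applied to a weak SARMA model without knowing where its autoregressive roots lie. Our results support using the unweighted statistic, with a number of lags that is a multiple of the period. They are asymptotic and hold for fixed $m$ and $s$. They do not cover moving average unit roots or factors common to the two sides of the model. We do not know whether \textbf{(A3)} can be removed.

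\appendix
\section{Proofs}

\subsection*{Tools and notation}

We use three published results.
\begin{itemize}
\item[(T1)] \cite{davydov} If $\alpha$ is the mixing coefficient between $Y_1$ and $Y_2$, then $|\operatorname{Cov}(Y_1,Y_2)|\le C\alpha^{\nu/(2+\nu)}\|Y_1\|_{L^{2+\nu}}\|Y_2\|_{L^{2+\nu}}$.
\item[(T2)] \cite{herrndorf} A centred, strictly stationary sequence with $2+\nu$ moments and $\sum_j\alpha(j)^{\nu/(2+\nu)}<\infty$ satisfies the functional central limit theorem. We use its standard vector form.
\item[(T3)] \cite[Theorem 2.2]{pu} Let $(\epsilon_t)$ be centred and strictly stationary, with $\E|\epsilon_t|^{2+\delta}<\infty$ and $\sum_jj^{2/\delta}\alpha(j)<\infty$. If $\sum_{t\le n}x_{nt}^2$ is bounded, $\max_t|x_{nt}|\to0$ and $\sum_tx_{nt}\epsilon_t$ has variance $1$, then this sum tends in law to $\mathcal N(0,1)$.
\end{itemize}
Under \textbf{(A1)}, (T3) applies with $\delta=2+2\nu$, because $\alpha(j)^{\nu/(2+\nu)}=\mathrm O(1/j)$.

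Throughout, the data follow \eqref{local} with $\theta_n\to\theta_0$ in $K$; the null hypothesis is the case $c=0$. A limit or a bound in probability holds as soon as every subsequence has a further subsequence along which it holds. We therefore extract subsequences freely. A bound containing $\Op$ or $\op$ is called uniform in a filter if it holds for all filters at once, with the same random factor, on events of probability tending to one.

Put $\phi_n=\phi_{\theta_n}$ and $\psi_n=\psi_{\theta_n}(1+n^{-1/2}c)$. Factor $\phi_n=\phi_n^\circ\chi_n$, where $\chi_n(0)=1$ and $\chi_n$ has a fixed degree $d$ and converges to the factor of $\phi_{\theta_0}$ carrying its $d$ zeros in $|z|\le1$. Choose $\varrho<1$ such that $\lim\phi_n^\circ$ and all the $\psi_\theta$, $\theta\in\Theta$, have no zero in $|z|\le1/\varrho$. For a power series $f$, let
\[
|f|^2=\sum_j|f_j|^2,\qquad |f|_t^2=\sum_{j\le t}|f_j|^2,\qquad |f|_*=\sum_j\varrho^{-j}|f_j|.
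\]
Let $\cG$ be the Banach algebra $\{f:|f|_*<\infty\}$, and $\cG_0=\{f\in\cG:f(0)=0\}$.

Formal power series act on sequences $x=(x_t)_{t\ge1}$ by $(fx)_t=\sum_{j<t}f_jx_{t-j}$. This action respects products, and $e(\theta)=(\phi_\theta/\psi_\theta)X$ exactly. Write $\langle x,y\rangle_t=\sum_{j\le t}x_jy_j$, $\|x\|_t^2=\sum_{j\le t}|x_j|^2$ and $\|x\|=\|x\|_n$. Then $\|fx\|_t\le|f|_*\|x\|_t$.

We regard $\langle x,y\rangle$ as the path $r\mapsto\langle x,y\rangle_{\lceil nr\rceil}$. It belongs to the space $\mathbb H$ of functions on $[0,1]$ that are square integrable for Lebesgue measure plus a unit mass at $1$. Its norm is
\[
[x,y]=\Bigl(|\langle x,y\rangle_n|^2+\frac1n\sum_{t=1}^n|\langle x,y\rangle_t|^2\Bigr)^{1/2}\le\sqrt2\,\|x\|\,\|y\|.
\]

Finally, let $u=(\phi_n/\psi_n)X$ and $\kappa=u-\epsilon$. The sequence $\psi_n\kappa$ vanishes after a fixed number of terms, and those terms are linear in finitely many presample values of $X$ and $\epsilon$. Hence, uniformly in $t$ and $f$,
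\begin{equation}\label{init}
|\kappa_t|\le\Op(1)\varrho^t,\qquad \|f\kappa\|\le\Op(1)|f|_n .
\end{equation}

\subsection*{Two lemmas on filtered noise}

\begin{lem}\label{stable}
The following hold, the first two uniformly in $f,g\in\cG$ and $h\in\cG_0$.
\begin{itemize}
\item[(i)] $[u,hu]=\Op(\sqrt n)|h|_*$.
\item[(ii)] $\max_{t\le n}|\langle fu,gu\rangle_t-t\sigma^2(f,g)|=\op(n)|f|_*|g|_*$.
\item[(iii)] Jointly for finitely many fixed $h\in\cG_0$, $n^{-1/2}\langle u,hu\rangle\dto\mathbb B_h$ in $\mathbb H$, where $(\mathbb B_h)$ is a vector Brownian motion with covariance $\Gamma$.
\end{itemize}
\end{lem}

\begin{proof}
By the first bound in \eqref{init}, replacing $u$ by $\epsilon$ changes $\langle fu,gu\rangle_t$ by at most $\Op(1)|f|_*|g|_*$. By (T1), $\E\langle\epsilon,z^i\epsilon\rangle_t^2\le Cit$ for $i\ge1$. Thus $\sum_{i\ge1}\varrho^i[\epsilon,z^i\epsilon]=\Op(\sqrt n)$, which gives (i).

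The variable $n^{-1}\max_t|\langle z^i\epsilon,z^j\epsilon\rangle_t-t\sigma^2\mathbf 1_{i=j}|$ tends to $0$ by the ergodic theorem, and its mean is at most $2\sigma^2$. Summing with weights $\varrho^{i+j}$ gives (ii).

For polynomials, (iii) follows from (T2). It extends to $\cG_0$ by (i).
\end{proof}

The next lemma handles all the non-stationary roots together. It is void when $\theta_0$ is stationary, and it is the only place where \textbf{(A3)} and \textbf{(A4)} are used.

\begin{lem}\label{pers}
For $\pi\in\cP_d$, put $v=(\pi/\chi_n)u$. Uniformly in $\pi$ and in $f,g\in\cG$,
\[
\text{(a) }[u,v]=\Op(1)\|v\|,\qquad
\text{(b) }\sqrt n\,|\pi|=\op(1)\|v\|,\qquad
\text{(c) }[fu,gv]=\op(\sqrt n)|f|_*|g|_*\|v\|.
\]
\end{lem}

\begin{proof}
Put $F=\pi/\chi_n$. Since $\pi=\chi_nF$, claim (b) follows from
\[
\text{(b$'$) }\ \sqrt n\max_{j\le d}|F_j|=\op(1)\|v\|.
\]
The zeros $\zeta$ of $\chi_n$ satisfy $\limsup|\zeta|\le1$. Along a subsequence, for each of them $n(1-|\zeta|)$ is either bounded above or tends to $+\infty$. Accordingly, write $\chi_n=\chi^{(1)}\chi^{(2)}$, with degrees $d_1$ and $d_2$. These factors are real, and coprime for large $n$. Hence $\cP_d/\chi_n=\mathcal F_1\oplus\mathcal F_2$, where $\mathcal F_i=\cP_{d_i}/\chi^{(i)}$. We treat the two spaces separately and then combine them.

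\medskip\noindent\emph{Step 1: two deterministic bounds on $\mathcal F_1$.}
The zeros of $\chi^{(1)}$ satisfy $|\zeta|\to1$, and $|\zeta|^{-l}\le C$ for $l\le n$. Put $\ell=\lfloor n/(2d_1+2)\rfloor$. We claim that, uniformly in $F\in\mathcal F_1$,
\begin{equation}\label{det}
|F|_n\le C|F|_\ell,\qquad \max_{j\le n}|F_j|=\mathrm o(1)|F|_n .
\end{equation}
For each $l\ge1$, $F\prod_\zeta(1-\zeta^{-l}z^l)$ is a polynomial of degree at most $d_1l$. So for $j\ge1$ the numbers $F_{j+d_1l},\dots,F_{j+l},F_j$ satisfy a linear relation whose coefficients are those of $\prod_\zeta(1-\zeta^{-l}z)$.

Take $l=\lfloor\ell/d_1\rfloor$. The relation bounds the norm of each block of $l$ coefficients by a constant times the norm of the $d_1$ preceding blocks. A bounded number of blocks covers $[1,n]$, which proves the first bound.

Next fix $J$. For large $n$ and all $l\le J$ we have $1/2\le|\zeta|^l\le2$, so the relation can be solved for either of its extreme terms. This gives $F_j^2\le C\sum_{i=1}^{d_1}F_{j\pm il}^2$, with $C$ independent of $J$. We take the plus sign if $j\le n/2$ and the minus sign otherwise. Averaging over $l\le J$ yields $F_j^2\le Cd_1|F|_n^2/J$. As $J$ is arbitrary, \eqref{det} is proved.

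\medskip\noindent\emph{Step 2: proof of (a), (b$'$), (c) on $\mathcal F_1$.}
We first bound $\|Fu\|$ from below, by a block argument in the spirit of \cite{simchowitz}. Take a basis of $\mathcal F_1$ that is orthonormal for $|\cdot|_\ell$, and let $\mathbf F_j\in\mathbb R^{d_1}$ be the vector of its $j$th coefficients. By \eqref{det},
\[
\sum_{j\le\ell}\mathbf F_j\mathbf F_j'=I,\qquad \sum_{j\le n}|\mathbf F_j|^2\le C,\qquad\max_{j\le n}|\mathbf F_j|\to0.
\]
Put $Y_t=\sum_{j<t}\mathbf F_j\epsilon_{t-j}$. For $1\le i\le\ell$, let $\mathfrak s_i$ be the smallest singular value of the square matrix $(Y_{i+\ell},\dots,Y_{i+d_1\ell})$.

Let $i=i_n$ be arbitrary. By (T3), this matrix converges in law along a subsequence to a centred Gaussian matrix with the limiting covariances. In a column $Y_t$, the part $\sum_{j\le\ell}\mathbf F_j\epsilon_{t-j}$ has covariance $\sigma^2I$. It is uncorrelated with the rest of that column and with the earlier columns. In the limit, each column therefore has conditional covariance at least $\sigma^2I$ given the earlier ones, so the limit matrix is almost surely invertible. It follows that
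\[
\lim_{\eta\downarrow0}\ \limsup_n\ \max_{i\le\ell}\Pb(\mathfrak s_i\le\eta)=0 .
\]
By Markov's inequality, at least $\ell/2$ of the $\mathfrak s_i$ exceed $\eta$, except on an event of probability at most $2\max_i\Pb(\mathfrak s_i\le\eta)$. In that case $\sum_{t\le n/2}Y_tY_t'\ge(\eta^2\ell/2)I$. With \eqref{init} and \eqref{det}, we obtain, uniformly on $\mathcal F_1$,
\begin{equation}\label{lower}
\sqrt n\,|F|_n=\Op(1)\|Fu\|_{n/2}.
\end{equation}
Together with \eqref{det}, this proves (b$'$).

Now let $F$ be a basis element. For $t\le n$, $\langle z^i\epsilon,z^jF\epsilon\rangle_t$ is a quadratic form in $\epsilon$. By \textbf{(A3)}, its off-diagonal part has second moment at most $Cn$. Its diagonal part is bounded by $\max_{l\le n}|F_l|\,\|\epsilon\|^2$, and it vanishes when $i=j=0$. Hence
\[
[\epsilon,F\epsilon]=\Op(\sqrt n),\qquad\sum_{i,j\ge0}\varrho^{i+j}[z^i\epsilon,z^jF\epsilon]=\op(n).
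\]
By \eqref{init}, replacing $\epsilon$ by $u$ adds $\Op(\sqrt n)$ to these quantities. Linearity in $F$ and \eqref{lower} give (a) and (c).

\medskip\noindent\emph{Step 3: proof of (a), (b$'$), (c) on $\mathcal F_2$.}
We allow complex coefficients and, as is usual for explosive roots \cite{laiwei}, reverse time. Order the zeros $\zeta_1,\dots,\zeta_{d_2}$ of $\chi^{(2)}$ by increasing modulus. The numbers $T_i=(1-|\zeta_i|^2)^{-1}$ are then nondecreasing in $i$, and $T_i=\mathrm o(n)$. The Takenaka--Malmquist functions
\[
G_i(z)=\frac{T_i^{-1/2}}{1-\zeta_iz}\prod_{l<i}\frac{z-\bar\zeta_l}{1-\zeta_lz}=\sum_{j\ge0}G_{i,j}z^j
\]
are orthonormal in $\ell^2$, also when zeros are repeated \cite{heuberger}. If $\mathsf S$ is the shift $(\mathsf SG)_j=G_{j+1}$, then $G_1,\dots,G_i$ span the kernel of $\prod_{l\le i}(\mathsf S-\zeta_l)$. So $\mathsf S$ is triangular in this basis, with diagonal entries $\zeta_i$.

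Let $R=1+1/(4T_i)$. For $l\le i$ we have $|\zeta_l|R\le1-1/(4T_l)$. The $\ell^1$ norm with weights $R^j$ of each factor in the product is thus $|\zeta_l|+R/\{T_l(1-|\zeta_l|R)\}\le6$. Since also $|\zeta_i|^j\le R^{-j}$, we get
\begin{equation}\label{decay}
|G_{i,j}|\le CT_i^{-1/2}e^{-j/(5T_i)}.
\end{equation}

A basis $F^{(i)}$ of $\mathcal F_2$ is defined by $F^{(i)}_j=T_i^{-1/2}G_{i,n-1-j}$ for $1\le j<n$. By \eqref{decay} and $n/T_i\to\infty$,
\begin{equation}\label{first}
\max_{j\le d}|F_j^{(i)}|=\mathrm o(1/n).
\end{equation}
Let $U(z)=\sum_{t\ge1}u_tz^{t-1}$. For $t\le n$ we have $(F^{(i)}u)_t=W_{i,n-t}-E_{i,t}$, where
\[
W_i=T_i^{-1/2}U(\mathsf S)G_i,\qquad E_{i,t}=\sum_{l\ge0}\beta_lu_{t+l},\qquad\beta_l=T_i^{-1/2}G_{i,n-1+l}.
\]

We first show that
\begin{equation}\label{err}
\|E_i\|+[u,E_i]=\op(1).
\end{equation}
By \eqref{decay}, $|\beta_0|=\mathrm o(1/n)$ and $\sum_l|\beta_l|^2=\mathrm o(1/n)$. The part of $E_i$ coming from $\kappa$ therefore has norm $\op(n^{-1/2})$. The part coming from $\epsilon$ has norm $\op(1)$ by \textbf{(A0)}. Its inner product with $\epsilon$ up to time $t$ has a diagonal part at most $|\beta_0|\|\epsilon\|^2$, and an off-diagonal part whose second moment is $\mathrm o(1)$ uniformly in $t$, by \textbf{(A3)}. This proves \eqref{err}.

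Next write $W_i=\sum_{l\le i}H_{li}G_l$. The part of $W_i$ coming from $\epsilon$ has mean square norm $\sigma^2T_i^{-1}\sum_j(j+1)|G_{i,j}|^2\le C$. The other part has norm at most $\sum_t|\kappa_t|$. So the triangular matrix $H$ is $\Op(1)$.

Its diagonal entries $T_i^{-1/2}U(\zeta_i)$ are bounded away from zero in probability. To see this, we may assume that $T_i$ is bounded or tends to infinity. In the first case we apply \textbf{(A4)}, noting that the polynomial $c$ changes $U(\zeta_i)$ by only $\Op(n^{-1/2})$. In the second case the entry equals $T_i^{-1/2}\sum_{t\le n}\zeta_i^{t-1}\epsilon_t+\op(1)$, and the mean square of this sum tends to $\sigma^2$. By (T3), its real or its imaginary part has a nondegenerate normal limit along a subsequence. Hence $H^{-1}=\Op(1)$.

Put $\check G_l=(G_{l,n-t})_{t\le n}$. For $F=\sum_ix_iF^{(i)}$ we have obtained
\[
v=\sum_l(Hx)_l\check G_l-\sum_ix_iE_i .
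\]
Let $n_1=\lceil(nT_{d_2})^{1/2}\rceil$, so that $n_1=\mathrm o(n)$. By \eqref{decay}, the vectors $\check G_l$ are asymptotically orthonormal and $\|\check G_l\|_{n-n_1}\to0$. They are deterministic, so $[u,\check G_l]=\Op(1)$. Therefore
\begin{equation}\label{expl}
|x|=\Op(1)\|v\|,\qquad[u,v]=\Op(1)\|v\|,\qquad\|v\|_{n-n_1}=\op(1)\|v\|.
\end{equation}
This gives (a) and, with \eqref{first}, (b$'$). For (c), split the sums at $n-n_1$ and apply the Cauchy--Schwarz inequality. On the first part, $\|gv\|_{n-n_1}=\op(1)|g|_*\|v\|$. On the last $n_1$ indices, $fu$ has norm $\Op(\sqrt{n_1})|f|_*$.

\medskip\noindent\emph{Step 4: combination.}
Write $v=v_1+v_2$ according to $\mathcal F_1\oplus\mathcal F_2$. Second moments in the basis of Step 2 show that $\|Fu\|=\Op(\sqrt n)|F|_n$ on $\mathcal F_1$. So \eqref{lower} and \eqref{expl} give
\[
\|v_1\|\le\Op(1)\|v_1\|_{n/2}\le\Op(1)\|v\|+\op(1)\|v_2\|.
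\]
Since $\|v_2\|\le\|v\|+\|v_1\|$, we get $\|v_1\|+\|v_2\|=\Op(1)\|v\|$. Claims (a), (b$'$) and (c) follow from the triangle inequality.
\end{proof}

\subsection*{Proof of Proposition \ref{est}}

We prove the result under \eqref{local}. Write $\hat\phi=\phi_{\hat\theta}$, $\hat\psi=\psi_{\hat\theta}$ and $\omega=\phi_n^\circ\hat\psi$. Fix $N$ such that $c\in\cP_{N-p-q-s(P+Q)}$. Every $\Delta\in\cP_N$ has a unique decomposition
\begin{equation}\label{pf}
\frac{\Delta}{\chi_n\omega}=\frac{\pi^\circ}{\omega}+\frac{\pi}{\chi_n},\qquad
\pi^\circ\in\cP_{N-d},\quad\pi\in\cP_d,\quad C^{-1}|\Delta|\le|\pi^\circ|+|\pi|\le C|\Delta|.
\end{equation}
Indeed, the map $(\pi^\circ,\pi)\mapsto\pi^\circ\chi_n+\pi\omega$ is injective, because $\chi_n$ has degree $d$ and is prime to $z\omega$. It is bijective by a dimension count. The same holds in the limit $n\to\infty$ for every value of $\hat\theta\in\Theta$, so compactness gives a uniform constant.

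Apply \eqref{pf} to $\Delta=\hat\phi\psi_n-\phi_n\hat\psi$. This gives
\begin{equation}\label{delta}
\hat e-u=gu+v,\qquad g=\pi^\circ/\omega\in\cG_0,\qquad v=(\pi/\chi_n)u .
\end{equation}
The norms $|g|$, $|g|_*$ and $|\pi^\circ|$ are uniformly equivalent. By Lemma \ref{stable}(ii), $\|gu\|^2=n\sigma^2|g|^2\{1+\op(1)\}$. By Lemma \ref{pers}(c), $\langle gu,v\rangle_n=\op(1)\|gu\|\|v\|$. Thus, with $x=\|gu\|+\|v\|$, we have $\|\hat e-u\|^2\ge x^2/4$ with probability tending to one.

On the other hand, $\|\hat e\|^2\le\|e(\theta_n)\|^2=\|u+n^{-1/2}cu\|^2=\|u\|^2+\Op(1)$. By Lemmas \ref{stable}(i) and \ref{pers}(a),
\[
\|\hat e-u\|^2\le2|\langle u,gu+v\rangle_n|+\Op(1)=\Op(1)(1+x).
\]
Hence $x=\Op(1)$, and
\begin{equation}\label{rates}
\|\hat e-u\|=\Op(1),\qquad\|v\|=\Op(1),\qquad|g|_*=\Op(n^{-1/2}).
\end{equation}
With \eqref{init}, this proves the first assertion.

By Lemma \ref{pers}(b) and \eqref{pf}, $|\Delta|=\Op(n^{-1/2})$. So $\hat\phi/\hat\psi-\phi_{\theta_n}/\psi_{\theta_n}=\Op(n^{-1/2})$ in $\cG$. If $\theta_0$ is regular, compactness and identifiability give $\hat\theta\to\theta_0$ in probability. The smooth map $\theta\mapsto\phi_\theta/\psi_\theta\in\cG$ has an injective derivative at $\theta_0$, so it is bi-Lipschitz near $\theta_0$. The second assertion follows. \qed

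\subsection*{Expansion of the partial sums}

From now on $\theta_0$ is regular. Let $\tau_n$ and $\hat\tau$ be the reduced coordinates of $\theta_n$ and $\hat\theta$, and put $\lambda=\lambda_{\tau_0}$. Let $\hat\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span $\mathcal D$ of the vectors $\partial e(\hat\theta)/\partial\theta_i$. The $i$th component of $(\hat R_t)$ is $(I-\hat\Pi)z^i\hat e$. With probability tending to one, $\hat\theta$ is interior to $\Theta$. Then $\hat\Pi\hat e=0$, and so
\begin{equation}\label{foc}
n\hat\gamma_m=\sum_{t=1}^n\hat e_t\hat R_t .
\end{equation}

\begin{lem}\label{master}
Under \textbf{(A0)}--\textbf{(A4)}, in $\mathbb H$ and uniformly in $h\in\cG_0$,
\begin{equation}\label{exp}
n^{-1/2}\langle\hat e,(I-\hat\Pi)h\hat e\rangle=n^{-1/2}\langle u,h^\perp u\rangle+r\sigma^2(c,h^\perp)+\op(1)|h|_* .
\end{equation}
Moreover, if $(\lambda,\lambda')$ is the Gram matrix of $\lambda$,
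\begin{equation}\label{tau}
\sqrt n(\hat\tau-\tau_n)=-(\lambda,\lambda')^{-1}\bigl\{\sigma^{-2}n^{-1/2}\langle u,\lambda u\rangle_n+(\lambda,c)\bigr\}+\op(1).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: expansion without the projection.}
Factor $\hat\phi=\hat\phi^\circ\hat\chi$ in the local coordinates, and put $1+g^\circ=\hat\phi^\circ\psi_n/\omega$. Then $\hat e=(\hat\chi/\chi_n)(1+g^\circ)u$. By Proposition \ref{est}, the polynomial $\omega g^\circ\in\cP_{N-d}$ is $\Op(n^{-1/2})$. Apply \eqref{pf} to $\Delta=\pi\omega g^\circ$. Uniformly in $\pi\in\cP_d$, we get
\begin{equation}\label{pert}
\frac{\pi(1+g^\circ)}{\chi_n}=g_\pi+\frac{\tilde\pi}{\chi_n},\qquad|g_\pi|_*+|\tilde\pi-\pi|=\Op(n^{-1/2})|\pi|,
\end{equation}
with $g_\pi\in\cP_{N-d}/\omega$ and $\tilde\pi\in\cP_d$.

We have $(\hat\chi/\chi_n)(1+g^\circ)-1=g^\circ+(\hat\chi-\chi_n)(1+g^\circ)/\chi_n$. Take $\pi=\hat\chi-\chi_n$ in \eqref{pert}. Uniqueness in \eqref{pf} shows that the filter $g$ of \eqref{delta} equals $g^\circ+\Op(1/n)$. A Taylor expansion of $g^\circ$ in $\cG$ then gives
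\begin{equation}\label{g}
\sqrt n\,g=c+\lambda'\sqrt n(\hat\tau-\tau_n)+\op(1).
\end{equation}

Now insert \eqref{delta} in $\langle\hat e,h\hat e\rangle$, with $|h|_*\le1$, and use \eqref{rates}. The term quadratic in $\hat e-u$ is $\Op(1)$. So is $\langle u,hgu\rangle$, by Lemma \ref{stable}(i). The terms $\langle u,hv\rangle$ and $\langle v,hu\rangle$ are $\op(\sqrt n)$ by Lemma \ref{pers}(c). Lemma \ref{stable}(ii) applies to $\langle gu,hu\rangle$. Hence
\begin{equation}\label{raw}
n^{-1/2}\langle\hat e,h\hat e\rangle=n^{-1/2}\langle u,hu\rangle+r\sigma^2(\sqrt n\,g,h)+\op(1)|h|_* .
\end{equation}
The first-order conditions include $\langle\hat e,\lambda_{\hat\tau}\hat e\rangle_n=0$, and $|\lambda_{\hat\tau}-\lambda|_*=\op(1)$. So \eqref{g} and \eqref{raw} yield \eqref{tau}.

\medskip\noindent\emph{Step 2: the space $\mathcal D$.}
By the chain rule, $\mathcal D=\cT_{\hat\tau}\hat e+\mathcal D^\dagger$, where every $y\in\mathcal D^\dagger$ has the form $(\pi/\hat\chi)\hat e$ with $\pi\in\cP_d$. By \eqref{pert}, $y=g_\pi u+\tilde v$ with $\tilde v=(\tilde\pi/\chi_n)u$. By Lemma \ref{pers}(b),
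\[
\|g_\pi u\|=\Op(1)|\pi|=\op(n^{-1/2})\|\tilde v\|.
\]
Lemma \ref{pers}(a), (c) and \eqref{rates} now give, uniformly in $y\in\mathcal D^\dagger$ and $h\in\cG$,
\begin{equation}\label{dag}
[\hat e,y]=\Op(1)\|y\|,\qquad\langle h\hat e,y\rangle_n=\op(\sqrt n)|h|_*\|y\|.
\end{equation}
By \eqref{rates}, Lemma \ref{stable}(ii) remains true with $\hat e$ in place of $u$. The norms $|\cdot|$ and $|\cdot|_*$ are uniformly equivalent on $\cT_\tau$ for $\tau$ near $\tau_0$. So $\sqrt n|f|_*=\Op(1)\|f\hat e\|$ for $f\in\cT_{\hat\tau}$. By \eqref{dag}, the two summands of $\mathcal D$ are then asymptotically orthogonal. With \eqref{raw}, this gives
\begin{equation}\label{D}
[\hat e,y]=\Op(1)\|y\|\quad\text{uniformly in }y\in\mathcal D .
\end{equation}

\medskip\noindent\emph{Step 3: the projection.}
Let $|h|_*\le1$, and let $\tilde h$ be the component of $h$ orthogonal to $\cT_{\hat\tau}$. Then $|\tilde h-h^\perp|_*=\op(1)$ and $(I-\hat\Pi)h\hat e=(I-\hat\Pi)\tilde h\hat e$. We have $\langle\tilde h\hat e,y\rangle_n=\op(\sqrt n)\|y\|$ on $\cT_{\hat\tau}\hat e$ by Lemma \ref{stable}(ii), and on $\mathcal D^\dagger$ by \eqref{dag}. By asymptotic orthogonality, the same bound holds on $\mathcal D$. Thus $\|\hat\Pi\tilde h\hat e\|=\op(\sqrt n)$, and \eqref{D} gives $[\hat e,\hat\Pi\tilde h\hat e]=\op(\sqrt n)$.

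It remains to apply \eqref{raw} to $\tilde h$. By Lemma \ref{stable}(i) we may replace $\tilde h$ by $h^\perp$ on its right-hand side, and \eqref{g} gives $(\sqrt n\,g,h^\perp)=(c,h^\perp)+\op(1)$.
\end{proof}

\subsection*{Proof of Proposition \ref{acf}}

Use \eqref{foc} and \eqref{exp} with $c=0$, $r=1$ and $h=z,\dots,z^m$. The result follows from Lemma \ref{stable}(iii) and from $\hat\gamma(0)\to\sigma^2$ in probability. \qed

\subsection*{Proof of Proposition \ref{alg}}

Let $\cW^{1}$ and $\cW^{2}$ be the two summands in \eqref{W}. Their dimensions add up to $m+M+k$. The first contains $\cP_m$ and the non-seasonal components of $\lambda_\tau$. The second contains $\cP_M^{(s)}$ and the seasonal components. In particular $\cW^1\cap\cW^2\supset\cP_M^{(s)}$, which proves (i).

If no coordinate of $\tau$ vanishes, the elements of $\cT_\tau$ are bounded at infinity. Then $\cP_m\cap\cT_\tau=\{0\}$, and (ii) follows from (i).

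For (iii), take $\tau=\tau_0$, and put $\mathcal N=\cP_{p^\circ+q}/(a^\circ b)$ and $\mathcal S=\cP^{(s)}_{P^\circ+Q}/(A^\circ B)$. We have $\cT_{\tau_0}\subset\mathcal N+\mathcal S$ and $\dim\cT_{\tau_0}=\dim\mathcal N+\dim\mathcal S$. Hence $\mathcal N\cap\mathcal S=\{0\}$.

Any $f\in\cW^1\cap\cW^2$ is uniquely the sum of a polynomial vanishing at $0$ and a rational function bounded at infinity. We can compute this decomposition by Euclidean division in $z$, or in $z^s$. The bounded part therefore lies in $\mathcal N\cap\mathcal S$, and so it is zero. Counting degrees gives
\[
\cW^1\cap\cW^2=\cP_{m+r_1}\cap\cP^{(s)}_{M+r_2}.
\]
This space has dimension $M$ exactly when $\theta_0$ is not resonant. Finally, if $s$ divides $m$, resonance would mean $r_1\ge s$ and $r_2\ge1$. Then $z^s\in\mathcal N\cap\mathcal S$, a contradiction. \qed

\subsection*{Proof of Theorems \ref{main} and \ref{power}}

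By Proposition \ref{alg}(iii), we can select $m$ of the generators $z^i/(a^\circ b)$, $z^{sj}/(A^\circ B)$ of $\cW_\tau$ which complete $\lambda_\tau$ to a basis at $\tau=\tau_0$. Call them $h_1(\tau),\dots,h_m(\tau)$. They are continuous in $\tau$ for $|\cdot|_*$. Linear independence persists near $\tau_0$. By Proposition \ref{alg}(i), they thus form a basis of $\cW_\tau/\cT_\tau$ near $\tau_0$.

By \eqref{tau} and \textbf{(A5)}, each coordinate of $\sqrt n(\hat\tau-\tau_n)$ has a nondegenerate normal limit. The mass of its largest atom therefore tends to zero. So, with probability tending to one, no coordinate of $\hat\tau$ vanishes. On this event, $z,\dots,z^m$ is another basis of $\cW_{\hat\tau}/\cT_{\hat\tau}$, by Proposition \ref{alg}(ii).

Since $I-\hat\Pi$ annihilates $\cT_{\hat\tau}\hat e$, the path $n^{-1/2}\sum_{t\le\lceil nr\rceil}\hat e_t\hat R_t$ is then the product of an invertible random matrix and
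\[
Y_n=\Bigl(n^{-1/2}\langle\hat e,(I-\hat\Pi)h_i(\hat\tau)\hat e\rangle\Bigr)_{i\le m}.
\]
By \eqref{foc}, this matrix cancels exactly in the statistic, however ill-conditioned it is:
\[
\SN=Y_n(1)'\Bigl\{\int_0^1\bar Y_n(r)\bar Y_n(r)'dr\Bigr\}^{-1}Y_n(1),\qquad\bar Y_n(r)=Y_n(r)-\frac{\lceil nr\rceil}nY_n(1).
\]
Put $f_i=h_i(\tau_0)^\perp$. These form a basis of the orthogonal complement of $\cT_{\tau_0}$ in $\cW_{\tau_0}$. By \textbf{(A5)}, the matrix $\Omega=(\Gamma(f_i,f_j))$ is positive definite. Lemmas \ref{stable} and \ref{master} give, in $\mathbb H^m$,
\[
Y_n\dto\Omega^{1/2}\{\mathbf B(r)+r\mu\},\qquad\mu=\sigma^2\Omega^{-1/2}\bigl((c,f_i)\bigr)_{i\le m}.
\]
The drift cancels in the limit of $\bar Y_n$, and $V_m$ is almost surely invertible. Hence $\hat C_m$ is invertible with probability tending to one, and the continuous mapping theorem proves Theorem \ref{power}.

Now take $c=0$. The law of $\cU_m$ is continuous, because $\mathbf B(1)$ is independent of $V_m$. So the distribution function of $\SN$ converges uniformly along every convergent sequence $\theta_n$ in $K$. If Theorem \ref{main} failed, compactness of $K$ would provide a convergent subsequence along which it does not. \qed

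\subsection*{Proof of Proposition \ref{res}}

The product $(1-az)(1-Az^2)$ equals $1$ only for $a=A=0$, and $\lambda=-(z,z^2)'$. So $\theta_0$ is regular. The assumptions hold by the properties of \eqref{noise} noted above.

We have $\Gamma(z^i,z^j)=\E[\{1+(\eta_{t-1}+\eta_{t-3})^2\}\epsilon_{t-i}\epsilon_{t-j}]$. Averaging over the signs and using Gaussian moments, we find that the variables $N_i=\mathbb B_{z^i}(1)$, $i\le4$, have variances $11,11,11,9$. The only nonzero covariance is $\operatorname{Cov}(N_1,N_3)=2$.

By \eqref{tau}, $\sigma^2\sqrt n(\hat a,\hat A)\dto(N_1,N_2)$, jointly with the paths of Lemma \ref{stable}(iii). Modulo $\cT_{\hat\tau}$,
\[
z\equiv-\frac{\hat az^2}{1-\hat az}\equiv-\hat a\,\frac{\hat az^3-\hat Az^4}{(1-\hat az)(1-\hat Az^2)}.
\]
Nonzero scalar factors cancel in the statistic. By \eqref{exp}, its limit is therefore the self-normalized functional of the path $N_1\mathbb B_{z^3}-N_2\mathbb B_{z^4}$. The Brownian bridges are independent of $(N_1,\dots,N_4)$, so
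\[
Q_1^{\mathrm{SN}}\dto\frac{Z^2}{V_1},\qquad Z=\frac{N_1N_3-N_2N_4}{(11N_1^2+9N_2^2)^{1/2}},
\]
with $Z$ independent of $V_1$. Conditioning on $(N_1,N_2)$ gives
\[
\E Z^2=1+\frac4{121}\,\E\Bigl[\frac{N_1^2}{11N_1^2+9N_2^2}\,(N_1^2-11)\Bigr].
\]
Given $N_2$, both factors in the bracket are strictly increasing in $N_1^2$, and the second is centred. Hence $\E Z^2>1$. By its Karhunen--Lo\`eve expansion, $V_1$ exceeds a multiple of a $\chi_3^2$ variable, so $\E V_1^{-1}<\infty$. Thus $\E(Z^2/V_1)>\E V_1^{-1}=\E\,\cU_1$. \qed

\subsection*{Proof of Proposition \ref{LB}}

The first claim is a case of Theorem \ref{main}. Let $x=(1,\hat a,\dots,\hat a^{m-1})'$. Modulo $\cT_{\hat\tau}$, we have $\sum_ix_iz^i\equiv-\hat a^mz^{m+1}/(1-\hat az)$. By \eqref{foc} and \eqref{exp},
\[
x'\hat\gamma_m=\Op(n^{-(m+1)/2}),\qquad x'\hat C_mx=\Op(n^{-m}).
\]
The $i$th diagonal entry of $D^{1/2}$ exceeds the first by $(i-1)/(2n)+\mathrm O(n^{-2})$. For $m\ge4$ it follows that
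\[
x'D^{1/2}\hat\gamma_m=\frac{\hat a\,\hat\gamma(2)}{2n}+\Op(n^{-5/2}).
\]
By Lemma \ref{master}, $n\hat a\hat\gamma(2)$ converges in law to a product of two independent standard normal variables. The Cauchy--Schwarz inequality gives $\tilde Q_m^{\mathrm{SN}}\ge n(x'D^{1/2}\hat\gamma_m)^2/(x'\hat C_mx)$. So $n^{3-m}\tilde Q_m^{\mathrm{SN}}$ is bounded away from zero in probability. \qed

\begin{thebibliography}{99}
\bibitem{bmia} Y. Boubacar Ma\"{\i}nassara and A. Ilmi Amir. Distribution of residual autocorrelations for multiplicative seasonal ARMA models with uncorrelated but non-independent error terms. arXiv:1902.03000, 2019.
\bibitem{bms} Y. Boubacar Ma\"{\i}nassara and B. Saussereau. Diagnostic checking in multivariate ARMA models with dependent errors using normalized residual autocorrelations. \emph{J. Amer. Statist. Assoc.}, 113:1813--1827, 2018.
\bibitem{bp} G. E. P. Box and D. A. Pierce. Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.}, 65:1509--1526, 1970.
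\bibitem{chong} C. Y. Chong. \emph{Portmanteau testing for nonstationary autoregressive moving-average models}. M.Phil. thesis, Hong Kong University of Science and Technology, 2003.
\bibitem{davydov} Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.}, 13:691--696, 1968.
\bibitem{frz} C. Francq, R. Roy and J.-M. Zako\"{\i}an. Diagnostic checking in ARMA models with uncorrelated errors. \emph{J. Amer. Statist. Assoc.}, 100:532--544, 2005.
\bibitem{herrndorf} N. Herrndorf. A functional central limit theorem for weakly dependent sequences of random variables. \emph{Ann. Probab.}, 12:141--153, 1984.
\bibitem{heuberger} P. Heuberger, P. Van den Hof and B. Wahlberg, editors. \emph{Modelling and Identification with Rational Orthogonal Basis Functions}. Springer, 2005.
\bibitem{holberg} C. Holberg and S. Ditlevsen. Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632, 2023.
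\bibitem{laiwei} T. L. Lai and C. Z. Wei. Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. \emph{J. Multivariate Anal.}, 13:1--23, 1983.
\bibitem{lb} G. M. Ljung and G. E. P. Box. On a measure of lack of fit in time series models. \emph{Biometrika}, 65:297--303, 1978.
\bibitem{lobato} I. N. Lobato. Testing that a dependent process is uncorrelated. \emph{J. Amer. Statist. Assoc.}, 96:1066--1076, 2001.
\bibitem{mcleod} A. I. McLeod. On the distribution of residual autocorrelations in Box--Jenkins models. \emph{J. Roy. Statist. Soc. B}, 40:296--302, 1978.
\bibitem{mikusheva} A. Mikusheva. Uniform inference in autoregressive models. \emph{Econometrica}, 75:1411--1452, 2007.
\bibitem{newbold} P. Newbold. The equivalence of two tests of time series model adequacy. \emph{Biometrika}, 67:463--465, 1980.
\bibitem{nielsen} B. Nielsen. Order determination in general vector autoregressions. In \emph{Time Series and Related Topics}, IMS Lecture Notes Monogr. Ser. 52, 93--112, 2006.
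\bibitem{pu} M. Peligrad and S. Utev. Central limit theorem for linear processes. \emph{Ann. Probab.}, 25:443--456, 1997.
\bibitem{raissi} H. Ra\"{\i}ssi. Autocorrelation-based tests for vector error correction models with uncorrelated but nonindependent errors. \emph{TEST}, 19:304--324, 2010.
\bibitem{shao} X. Shao. Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. \emph{Econometric Theory}, 27:312--343, 2011.
\bibitem{shinlee} D. W. Shin and J. H. Lee. Distribution of residual autocorrelations in nonstationary autoregressive processes. \emph{J. Time Ser. Anal.}, 17:105--109, 1996.
\bibitem{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. In \emph{Conference on Learning Theory}, 2018.
\bibitem{wangsun} X. Wang and Y. Sun. A simple asymptotically F-distributed portmanteau test for diagnostic checking of time series models with uncorrelated innovations. \emph{J. Bus. Econom. Statist.}, 40:505--521, 2022.
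\end{thebibliography}

\end{document}
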